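# Sharp Limits on the Domain of Regular Zero Dynamics Policies for a Class of Balancing Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Zero Dynamics Policy (ZDP) maps unactuated coordinates to actuated ones so that its graph is controlled invariant and carries stable dynamics. Compton et al. constructed ZDPs near an equilibrium and left larger domains open. We determine sharp limits for *regular* policies, which are $C^1$ and keep valid relative degree on their graph. We treat two-degree-of-freedom balancing robots with a frictionless passive joint and a cyclic actuated coordinate of constant inertia. Policies depend on the real-valued passive angle and its momentum. An explicit sign condition is necessary and sufficient for a regular stabilizing policy to cover a compact interval of angles around the equilibrium. A double-well system is globally stabilizable and has a global ZDP, yet every regular stabilizing policy misses two entire quadrants. For the cartpole, the largest convex domain of such a policy is exactly the region above the horizontal, and a closed-form policy attains it. Nonconvex domains allow swing-up, but never recovery from a fall through the horizontal.

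## I. Introduction

Underactuated robots are often controlled by zeroing an output and relying on the remaining dynamics to be stable. Compton et al. [1] treat this output as a design variable. They seek a map from unactuated to actuated coordinates whose graph is invariant and has stable zero dynamics, and then drive the state to the graph by output stabilization. The last step requires valid relative degree. They show that a controllable linearization supplies it near the equilibrium, and they list existence over a larger domain as future work.

We show that relative degree limits how far this can go. Stability fixes the sign of the decoupling term at the equilibrium, and valid relative degree propagates that sign over the whole graph. The sign then dictates the direction of motion at certain distant states, and this direction can be incompatible with convergence.

The graph of a regular policy is a virtual nonholonomic constraint in the sense of [3], [4], where particular constraints are designed and analyzed. Cartpole designs by immersion and invariance [5] and by forwarding [6] work above the horizontal, but do not bound what other designs can achieve. Among negative results, Coron and Praly [7] showed that adding an integrator can make a system stabilizable, so a stable graph may be missing altogether. In our double-well example the graph exists globally. Polekhin [8] proved that no Lipschitz feedback stabilizes the cartpole globally, even with a real-valued angle. His theorem does not identify a state that is lost under every design, and it does not forbid swing-up, which continuous feedback can perform [9].

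This paper gives bounds valid for all regular policies, together with matching constructions, for the class of systems in Section II. Theorem 1 finds the exact range of angles. Theorem 2 shows that a star-shaped domain stops where inertial coupling is lost while the potential is still decreasing. Theorems 3 and 4 allow domains of any shape, and identify which states can be covered for a double well and, within one revolution, for the cartpole. We borrow three tools: the determinant argument behind the odd-number limitation of derivative feedback [10], normal-form coordinates of the kind used in [11], and forwarding [6], [12].

## II. Preliminaries

Consider a mechanical system with coordinates $(x,\theta)\in\mathbb R^2$ and Lagrangian

$$\tfrac12 m\dot x^2+b(\theta)\dot x\dot\theta+\tfrac12\dot\theta^2-V(\theta),\tag{1}$$

where $b,V$ are smooth and $m>b^2$ is constant. The input acts on $x$, and no nonconservative force acts on $\theta$. A variable coefficient of $\dot\theta^2$ can be normalized by reparameterizing $\theta$. Throughout, the origin is a balancing equilibrium:

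**Assumption 1.** $b(0)>0$, $V'(0)=0$ and $V''(0)<0$.

Write $v=\dot x$, $w=\dot\theta$ and $p=w+bv$. As in [2], the actuated coordinates are $\eta=(x,v)$ and the unactuated coordinates are $z=(\theta,p)$. Partial feedback linearization, which also cancels any damping on $x$, gives

$$\dot x=v,\qquad \dot v=u,\qquad \dot z=\omega(z,v)=\begin{bmatrix}w\\ b'vw-V'\end{bmatrix},\qquad w=p-bv.\tag{2}$$

**Definition 1.** Let $Z\subset\mathbb R^2$ be open and connected, with $0\in Z$. A *policy* on $Z$ is a $C^1$ map $\psi=(\psi_1,\psi_2):Z\to\mathbb R^2$ with $\psi(0)=0$ and

$$\psi_2=D\psi_1\,\Omega,\qquad \Omega(z)\triangleq\omega(z,\psi_2(z)).\tag{3}$$

It is *stable* if the origin is Lyapunov stable for the zero dynamics $\dot z=\Omega(z)$. It is *stabilizing* if, in addition, every solution starting in $Z$ stays in $Z$ and converges to the origin.

Equation (3) says exactly that the graph $\mathcal M_\psi=\{\eta=\psi(z)\}$ is controlled invariant, since $u$ can enforce the other tangency condition. A policy with asymptotically stable zero dynamics becomes stabilizing when restricted to their region of attraction. Our bounds on stabilizing policies are therefore bounds on that region. They do not concern closed-loop trajectories away from $\mathcal M_\psi$.

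The output used in [1] is $y=x-\psi_1(z)$, for which $\dot y=v-D\psi_1\,\omega(z,v)$. The coefficient of $u$ in $\ddot y$ is $\partial\dot y/\partial v$. With $\omega_v=\partial\omega/\partial v$, its value on $\mathcal M_\psi$ is the *decoupling term*

$$\rho(z)=1-D\psi_1(z)\,\omega_v(z,\psi_2(z)).\tag{4}$$

**Definition 2.** A policy is *regular* if $\rho\neq0$ on $Z$.

This asks for relative degree two only on the graph, so our bounds also hold if it is required on a larger set. When a policy is given, functions of $v$ or $w$ are evaluated at $v=\psi_2(z)$.

## III. Regular Zero Dynamics Policies

### A. Necessary Properties of Regular Policies

We begin with the sign of the decoupling term.

**Lemma 1.** *Every stable policy has $\rho(0)<0$. If it is also regular, then $\rho<0$ on $Z$.*

*Proof.* Let $J=D\Omega(0)$. Since $\Omega(0)=0$ and $D\psi_1$ is continuous, (3) gives $D\psi_2(0)=D\psi_1(0)J$. The chain rule at the origin then yields

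$$(\mathrm{Id}-\omega_vD\psi_1)J=\frac{\partial\omega}{\partial z}=\begin{bmatrix}0&1\\-V''(0)&0\end{bmatrix}.$$

Taking determinants, $\rho(0)\det J=V''(0)<0$. If $\det J<0$, then $J$ has a positive eigenvalue, contradicting stability. Hence $\rho(0)<0$. The second claim follows because $Z$ is connected. ∎

This sign constrains the motion wherever the following quantity vanishes:

$$\Delta(\theta,w)\triangleq b'(\theta)w^2-b(\theta)V'(\theta).$$

**Lemma 2.** *If a row vector $\mu=(\mu_\theta,\mu_p)$ satisfies $\mu\,\omega(z,v)=v$, then*

$$w\,(1-\mu\,\omega_v)=p-\mu_p\Delta.\tag{5}$$

*Consequently, for every regular stable policy:*

*(a) wherever $\Delta=0$, we have $p=\rho w$ with $\rho<0$;*

*(b) $Z$ contains no point with $b(\theta)=0$ and $p=0$.*

*Proof.* From (2), $\omega_v=(-b,\ b'(w-bv))^\top$, so $b\,\omega+w\,\omega_v=(0,\Delta)^\top$. Applying $\mu$ and using $p=w+bv$ gives (5). Part (a) follows from Lemma 1 and (5) with $\mu=D\psi_1$. If $b=p=0$, then $w=0$ and $\omega_v=0$. Thus $\rho=1$, contradicting Lemma 1. ∎

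We also need the sign of $\Delta$ near the origin. Every policy has $w=O(\|z\|)$, so

$$\Delta=-b(0)V''(0)\,\theta+O(\|z\|^2),\qquad -b(0)V''(0)>0.\tag{6}$$

### B. Existence of Regular Policies on Strips

Let $I$ be the largest open interval containing $0$ on which every $\theta\ne0$ satisfies

$$b(\theta)>0\qquad\text{and}\qquad\big[\ \theta V'(\theta)<0\ \text{ or }\ \theta b'(\theta)>0\ \big].\tag{7}$$

It is nonempty by Assumption 1. Within $I$, one policy can handle all momenta.

**Lemma 3.** *Let $K\subset I$ be a compact interval with $0$ in its interior. There is a smooth regular stabilizing policy on $\operatorname{int}K\times\mathbb R$.*

*Proof.* **Step 1: a nominal angular velocity.** For $\theta\in I\setminus\{0\}$, condition (7) shows that $\theta(b'\lambda-bV')>0$ has a solution $\lambda>0$. The solutions form a convex set, and each remains a solution at nearby angles. For small $\theta\neq0$, the choice $\lambda=\theta^2$ works. A partition of unity gives a smooth solution $\lambda(\theta)$ equal to $\theta^2$ near $0$.

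Set $w_0=-\operatorname{sgn}(\theta)\sqrt\lambda$. This function is smooth and equals $-\theta$ near $0$. It satisfies $\theta\Delta(\theta,w_0)>0$ for $\theta\ne0$, and $\theta w_0\le-c_0\theta^2$ on $K$ for some $c_0>0$.

**Step 2: coordinates.** Put $P=p/b$ and $\sigma(\theta)=\int_0^\theta1/b$. Along any solution of (2),

$$\dot x+\dot\sigma=P,\qquad \dot P=G(\theta,w)\triangleq-\frac{bV'+b'w^2}{b^2}.\tag{8}$$

Define $A$ by $A(0)=0$ and $A'=-G(\theta,w_0)/w_0$. It is smooth because the numerator vanishes at $0$. The coordinate $L=P+A(\theta)$ obeys $\dot L=Q(\theta,w)\triangleq G+A'w$, and

$$Q(\theta,w_0)=0,\qquad \partial_wQ(\theta,w_0)=-\frac{\Delta(\theta,w_0)}{b^2w_0}>0.$$

At $\theta=0$ the last expression has the positive limit $-V''(0)/b(0)$.

By the implicit function theorem and compactness, for some $r_0>0$ the equation $Q(\theta,w)=r$ has a smooth solution $w=\hat w(\theta,r)$ on $K\times[-r_0,r_0]$, with $\partial_wQ>0$ and $\hat w(\theta,0)=w_0$. Choose $C$ so that $|\hat w-w_0|\le C|r|$ and $|A|\le C|\theta|$ there.

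**Step 3: the policy.** For $\varepsilon>0$ let $g=\varepsilon/\cosh L$ and $r=-gP=-g(L-A)$. Then $|r|\le\varepsilon(1+\max_K|A|)$, which is below $r_0$ for small $\varepsilon$. Define

$$\psi_1=-\sigma-\varepsilon^{-1}\sinh L,\qquad \psi_2=\frac{p-\hat w(\theta,r)}{b}.$$

By (8),

$$\dot y=P+\dot L/g.\tag{9}$$

This vanishes at $v=\psi_2$, which proves (3). Differentiating (9) in $v$ gives $\rho=-b\,\partial_wQ/g<0$.

**Step 4: convergence.** The zero dynamics are $\dot\theta=\hat w(\theta,r)$ and $\dot L=r$. For $W=\frac12(\theta^2+L^2)$,

$$\dot W\le-c_0\theta^2+g\big(C^2\theta^2+2C|\theta||L|-L^2\big)\le-(c_0-3C^2\varepsilon)\theta^2-\tfrac12gL^2.$$

For small $\varepsilon$ this is negative definite. Also $\theta\hat w<0$ at both ends of $K$, uniformly in $L$. Solutions therefore stay in the strip, remain bounded, and converge to the stable origin. ∎

The last inequality also gives local exponential stability, so [1, Theorem 1] applies near the origin. Feedback linearization of $y$ leaves $\mathcal M_\psi$ invariant. Its region of attraction is therefore an open set containing the whole graph.

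### C. The Exact Range of Angles

The construction cannot be improved, even if only states of zero momentum must be covered.

**Theorem 1.** *For system (2) under Assumption 1, let $K$ be a compact interval with $0$ in its interior. The following are equivalent:*

*(a) $K\subset I$.*

*(b) Some smooth regular stabilizing policy has a domain containing $K\times\mathbb R$.*

*(c) Some regular stabilizing policy has a domain containing $K\times\{0\}$.*

*Proof.* Lemma 3, applied to a slightly larger interval, shows that (a) implies (b). Clearly (b) implies (c).

Assume (c). Lemma 2(b) gives $b>0$ on $K$. Suppose $\Delta=0$ at $(\theta,0)$ for some nonzero $\theta\in K$. Lemma 2(a) gives $w=0$, and then $\Delta=-bV'$ gives $V'=0$. By (2), this point is an equilibrium of the zero dynamics, which a stabilizing policy does not allow.

Thus $\Delta$ has no zero on $K\times\{0\}$ other than the origin. By (6) and continuity,

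$$\theta b'w^2-b\,\theta V'=\theta\Delta>0\qquad\text{for }\theta\in K\setminus\{0\}.$$

This implies (7) on $K\setminus\{0\}$. Since (7) is an open condition, $K\subset I$. ∎

The theorem gives the following ranges. For the wheeled pendulum, the entries use the physical angle, before normalization.

| System | Coupling | Potential | Ends of $I$ |
|---|---|---|---|
| Cartpole | $\cos\theta$ | $\cos\theta$ | $\pm\pi/2$ |
| Reaction wheel pendulum | constant | $\cos\theta$ | $\pm\pi$ |
| Wheeled pendulum, $0<\alpha<\beta$ | $\alpha+\beta\cos\theta$ | $\cos\theta$ | $\pm\arccos(-\alpha/\beta)$ |
| Cartpole with spring, $2/\pi<\kappa<1$ | $\cos\theta$ | $\cos\theta+\kappa\theta^2/2$ | nonzero roots of $\sin\theta=\kappa\theta$ |

When the range ends through loss of coupling, a further bound holds at every momentum. It needs only local stability, so trajectories may leave the domain.

**Theorem 2.** *Suppose $b>0$ and $V'<0$ on $(0,\theta_*)$, with $b(\theta_*)=0$ and $b'(\theta_*)<0$. If a regular stable policy has a domain $Z$ that is star-shaped about the origin, then $Z\subset\{\theta<\theta_*\}$.*

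*Proof.* Otherwise $Z$ contains a segment $t(\theta_*,p_*)$, $0\le t\le1$, and $p_*\ne0$ by Lemma 2(b). At $t=1$ we have $w=p_*$ and $\Delta=b'(\theta_*)p_*^2<0$. By (6), $\Delta>0$ for small $t>0$. Let $t_0\in(0,1)$ be the last zero of $\Delta$ on the segment.

On $(t_0,1)$ we have $\Delta<0$. Hence $w\ne0$ there, since $w=0$ would give $\Delta=-bV'>0$. By continuity from $t=1$, it follows that $p_*w\ge0$ at $t_0$. But Lemma 2(a) gives $p_*w=t_0p_*^2/\rho<0$ at $t_0$, a contradiction. ∎

## IV. Domains of Arbitrary Shape

A curved domain might avoid the segments used above. Call a state $z$ *coverable* if it lies in the domain of some regular stabilizing policy. The policy may depend on $z$, and its domain may have any shape.

### A. Extending a Policy along a Trajectory

The next lemma is a partial converse to Lemma 2(a).

**Lemma 4.** *Let $\psi^0$ be a smooth regular stabilizing policy on $Z^0$, with angular velocity $w^0=p-b\psi_2^0$. Let $W:Z^0\to\mathbb R$ be smooth and strictly decreasing along its nonzero orbits. Suppose a smooth solution $(z(t),v(t))$ of $\dot z=\omega(z,v)$ on $[0,T]$ satisfies:*

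*(i) $w<0$ throughout, and $p>0$ whenever $\Delta=0$;*

*(ii) $z(T)\in Z^0$, $p(T)>0$ and $w^0(z(T))<0$;*

*(iii) $W(z(t))\ge W(z(T))$ whenever $z(t)\in Z^0$.*

*Then $z(0)$ is coverable.*

*Proof.* **Step 1: joining the trajectory to $\psi^0$.** Fix $T_3>T$ so that $w^0<0$ for the first $T_3-T$ time units of the $\psi^0$-orbit of $z(T)$. Extend $v(t)$ smoothly past $T$. On a short interval $[T,T_1]$, pass from it to $\psi_2^0(z)$ by a smooth convex combination, and use $\psi_2^0(z)$ afterwards.

If $T_1-T$ is small, then $w<0$ on $[0,T_3]$ and $p>0$ on $[T,T_1]$. Moreover, by (iii), $W(z(T_3))$ is below every value of $W$ on $z([0,T_1])\cap Z^0$. Since $\theta$ decreases on $[0,T_3]$ and $W$ decreases on $[T_1,\infty)$, the curve $z$ is injective and never zero. Thus $\Gamma=z([0,\infty))\cup\{0\}$ is a compact arc, and $v$ defines a continuous function on it.

**Step 2: the output.** Choose a smooth function $k$ on $[0,T_3]$ such that $p-k\Delta>0$, with $k=\partial_p\psi_1^0(z)$ on $[T_1,T_3]$. The inequality is solvable at each time in $[0,T_1]$, by (i) and Step 1. The prescribed values satisfy it by (5) and Lemma 1. As it is affine in $k$, a partition of unity provides such a function.

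Let $x(t)$ solve $\dot x=v$, with $x=\psi_1^0(z)$ for $t\ge T_1$. On $[0,T_3]$ express $x,p,k$ as functions $X,\Pi,k$ of $\theta$, extend them slightly, and set

$$\phi(\theta,p)=X(\theta)+k(\theta)\big(p-\Pi(\theta)\big).$$

Along $z([0,T_3])$ we have $D\phi\,\omega=v$ and $\partial_p\phi=k$, so (5) gives $1-D\phi\,\omega_v<0$. Along $z([T_1,T_3])$, the functions $\phi$ and $\psi_1^0$ have equal values and equal $p$-derivatives. Since $w\ne0$, their gradients agree there.

Fix $T_2\in(T_1,T_3)$ and a smooth cutoff $\chi(\theta)$ equal to $1$ for $\theta\ge\theta(T_1)$ and to $0$ for $\theta\le\theta(T_2)$. Take a small open neighborhood $U$ of $z([0,T_2])$ whose closure misses $z([T_3,\infty))\cup\{0\}$. Define

$$\psi_1=\begin{cases}\chi\phi+(1-\chi)\psi_1^0&\text{on }U,\\ \psi_1^0&\text{on }Z^0\setminus\big(\overline U\cap\{\theta\ge\theta(T_2)\}\big).\end{cases}$$

These open sets cover $\Gamma$, and the two formulas agree on their overlap.

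**Step 3: the policy.** Along $\Gamma$, the function $v$ is a continuous simple root of $v=D\psi_1(z)\,\omega(z,v)$. By the implicit function theorem and compactness, it extends to a smooth root $\psi_2$ near $\Gamma$, with $\rho<0$. The resulting policy agrees with $\psi^0$ near the origin, and $z(t)$ solves its zero dynamics. Restrict it to the region of attraction of the origin. ∎

### B. Application to a Double Well

Here regularity alone costs an unbounded open set of states.

**Theorem 3.** *Let $b=1$ and $V=\theta^4/4-\theta^2/2$.*

*(a) There is a smooth stabilizing policy on all of $\mathbb R^2$, and a smooth feedback makes the origin of (2) globally asymptotically stable.*

*(b) A state is coverable if and only if it lies outside both quadrants $\{\theta\ge1,\ p\le0\}$ and $\{\theta\le-1,\ p\ge0\}$.*

*Proof.* (a) Let $L=p+\theta-\theta^3/3$, so that $\dot L=(1-\theta^2)(\theta+w)$. Set

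$$r=-\theta-(1-\theta^2)L,\qquad \psi_2=p+\theta-r.$$

Then $w=-\theta+r$, and $W=\frac12(\theta^2+L^2)$ satisfies $DW\,\Omega=-\theta^2-r^2$. The origin is globally asymptotically stable for the flow $\varphi_t$ of $\Omega$, and its linearization is Hurwitz. Hence $\varphi_t(z)$ and its $z$-derivatives decay exponentially, locally uniformly in $z$. The function

$$\psi_1(z)=-\int_0^\infty\psi_2(\varphi_t(z))\,dt$$

is therefore smooth, and it satisfies (3).

For the full system we use the standard backstepping and forwarding construction [12]. Let $e=\eta-\psi(z)$. Since $\omega_v$ is constant, $\dot e_1=\rho(z)e_2$. The feedback

$$u=D\psi_2\,\omega(z,v)-DW\,\omega_v-\rho e_1-e_2$$

gives the proper function $W+\frac12\|e\|^2$ the derivative $-\theta^2-r^2-e_2^2$. On an invariant set where this vanishes, $z=0$, $e_2=0$ and $\rho(0)e_1=0$. Lemma 1 gives $e_1=0$, and LaSalle's theorem completes the argument.

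(b) By symmetry we may take $\theta\ge0$. Suppose a regular stabilizing policy covers a point with $\theta\ge1$ and $p\le0$. Its domain is open, so it covers one with $\theta>1$ and $p<0$. While $\theta>1$ we have $\dot p=\theta-\theta^3<0$. The orbit therefore first reaches $\theta=1$ with $p<0$ and $w\le0$. There $\Delta=0$, so Lemma 2(a) gives $w=p/\rho>0$, a contradiction.

Conversely, Theorem 1 covers all states with $|\theta|<1$. From a state $(\theta_0,p_0)$ with $\theta_0\ge1$ and $p_0>0$, move to $\theta=0$ with constant $w=-R$. For large $R\ge1$,

$$p=p_0+\big(V(\theta)-V(\theta_0)\big)/R>0$$

throughout, so (i) of Lemma 4 holds. Let $\psi^0$ be the policy of Lemma 3 with $K=[-\frac12,\frac12]$ and $w_0=-\theta$. Its functions $L$ and $W$ are those of part (a). Condition (ii) follows from Lemma 2(a), since $\Delta=0$ at $\theta=0$. For $0\le\theta<\frac12$, the trajectory has $dL/d\theta=(1-\theta^2)(1-\theta/R)>0$, and it ends with $L>0$. This gives (iii). ∎

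**Remark 1.** Outside the mechanical class, regularity can force a bounded domain. For the scalar dynamics $\dot z=z-z^3+v$, equation (3) gives $\rho\,\Omega=z-z^3$. Every regular stabilizing policy is therefore confined to $(-1,1)$. Yet $\psi=(2z-z^3/3,\ z^3-2z)$ is a global policy with $\Omega=-z$.

### C. Application to the Cartpole

Write $s=\sin\theta$ and $c=\cos\theta$. After scaling, a cartpole with any masses and length has $b=V=c$. Thus

$$w=p-cv,\qquad \dot p=s(1-vw),\qquad \Delta=s(c-w^2).$$

The cart damping considered in [1] does not enter these equations. Let $S=\{|\theta|<\pi/2\}$, and define the set of states falling through the horizontal by

$$F=\{\theta=\pi/2,\ p\ge0\}\cup\{\theta=-\pi/2,\ p\le0\}.$$

**Theorem 4.** *For the cartpole with real-valued angle:*

*(a) If the domain of a regular stable policy is star-shaped about the origin, in particular if it is convex, then it lies in $S$.*

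*(b) There is an analytic regular stabilizing policy on all of $S$, with*

$$\psi_1=-\operatorname{artanh}(\sin\theta)-4\sinh\!\Big(\frac{p+3\sin\theta}{\cos\theta}\Big).$$

*(c) A state with $|\theta|<\pi$ is coverable if and only if it is not in $F$.*

*Proof.* Part (a) follows from Theorem 2 and symmetry.

(b) Put $P=p/c$, $d=3\tan\theta$, $L=P+d$ and $g=1/(4\cosh L)$. Define

$$h=s+gp=(1-3g)s+cgL.$$

Since $g\le\frac14$ and $g|L|\le\frac14$, we have $|h|\le\frac54$. By (8), $\dot P=s(c+w^2)/c^2$. The calculation leading to (9) gives

$$\dot y=P+\frac{\dot L}{g}=\frac{sw^2+3w+ch}{gc^2}.$$

The discriminant $E=9-4sch$ is at least $13/2$. Hence

$$w=-\frac{2ch}{3+\sqrt E},\qquad \psi_2=\frac{p-w}{c}$$

is an analytic solution of $\dot y=0$ on $S$. It satisfies $2sw+3=\sqrt E$, so $\rho=-\sqrt E/(gc)<0$.

On the zero dynamics, $\dot L=-g(L-d)$ and $\dot d=\dot L-\dot P$. Also $d\,\dot P\ge d^2/3$. For $W=\frac12(L^2+d^2)$,

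$$\dot W=-g(L^2-d^2)-d\,\dot P\le-gL^2-\tfrac1{12}d^2.$$

The map $z\mapsto(L,d)$ is a diffeomorphism from $S$ onto $\mathbb R^2$, so the policy is stabilizing.

(c) **States in $F$ are not coverable.** We first record a planar fact. Suppose an injective orbit arc meets a line $\theta=\alpha$ at times $t_1<t_2$ and has $\theta>\alpha$ in between. If $t_*$ maximizes $\theta$ on this arc, then

$$\operatorname{sgn}\dot p(t_*)=\operatorname{sgn}\big(p(t_2)-p(t_1)\big).\tag{10}$$

To see this, close the arc with a vertical segment. The resulting Jordan curve has its interior in $\alpha<\theta<\theta(t_*)$. At $t_*$ its velocity is vertical and nonzero, so it runs counterclockwise exactly when $\dot p(t_*)>0$. It also runs counterclockwise exactly when the closing segment runs downward, that is, when $p(t_2)>p(t_1)$.

Now suppose a regular stabilizing policy covers a point of $F$. By symmetry and openness, it covers some $(\pi/2,p_0)$ with $p_0>0$. On the line $\theta=\pi/2$ we have $w=p$. The orbit therefore enters $\theta>\pi/2$ and first returns to the line with $p\le0$. It is injective because it converges to the origin.

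By (10), $\dot p(t_*)<0$ at a rightmost point of this excursion. There $w=0$, so $\dot p=\sin\theta$, and hence $\theta(t_*)>\pi$. Let $(t_3,t_4)$ be the component of $\{t:\theta(t)>\pi\}$ containing $t_*$. Applying (10) with $\alpha=\pi$ gives $p(t_4)<p(t_3)$.

On the other hand, $w(t_3)\ge0\ge w(t_4)$, and $\Delta=0$ on $\theta=\pi$. Lemma 2(a) gives $p(t_3)\le0\le p(t_4)$, a contradiction.

**All other states with $|\theta|<\pi$ are coverable.** By (b) and symmetry, two cases remain: $\theta_0=\pi/2$ with $p_0<0$, and $\pi/2<\theta_0<\pi$. Put $q_0=p_0$ in the first case and $q_0=-3$ in the second. Choose a smooth function $q<-2\sqrt c$ on $[0,\pi/2]$, equal to $-3$ on $[0,\pi/3]$ and to $q_0$ near $\pi/2$. Define

$$\Pi(\theta)=\cos\theta\,\Big(1+\int_0^\theta q(\tau)\frac{\sin\tau}{\cos^2\tau}\,d\tau\Big).$$

Near $\pi/2$ this equals $q_0$ plus a constant multiple of $c$. It therefore extends smoothly to $[0,\theta_0]$ with $\Pi(\theta_0)=p_0$. On $(0,\pi/2]$ we have $q=\Pi+c\,\Pi'/s$, and we use this identity to extend $q$. Set

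$$w=\tfrac12\big(q-\sqrt{q^2-4c}\big).$$

On $[0,\theta_0]$ this function is smooth and satisfies $w<0$, $w^2>c$ and $w+c/w=q$. The formulas

$$v=\frac{\Pi-w}{c}\qquad\text{and}\qquad v=\frac1w-\frac{\Pi'}{s}$$

agree where both are defined, so together they define a smooth $v$. They give $\Pi-cv=w$ and $s(1-vw)=\Pi'w$. Thus the curve $p=\Pi(\theta)$, traversed with $\dot\theta=w$, is a solution running from $(\theta_0,p_0)$ to $(0,1)$.

Apply Lemma 4 with the policy and function $W$ of part (b). Along this solution $\Delta$ vanishes only at $\theta=0$, where $p=1$, so (i) holds. Condition (ii) follows from Lemma 2(a). On $[0,\pi/3]$,

$$L=1-3(\sec\theta-1)+3\tan\theta\ge1,$$

and on $[\pi/3,\pi/2)$ we have $d>1$. Hence $W\ge\frac12=W(0,1)$, which is (iii). ∎

Theorem 4 limits the learning method of [1]. Suppose a $C^1$ map with $\psi(0)=0$ has zero invariance residual on an open box around the origin, under a locally stabilizing optimal controller. It is then a stable policy. If the box contains a horizontal configuration, part (a) shows that relative degree fails somewhere on the learned graph, whatever the cost function or parameterization.

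## V. Conclusion

For the balancing robots (1), condition (7) gives the exact range of angles available to regular Zero Dynamics Policies. The double well shows that relative degree alone can exclude an unbounded open set, even when a global stable graph exists. For the cartpole, convex domains end at the horizontal and an explicit policy attains that limit. Curved domains can swing the pole up, but their zero dynamics cannot recover a fall.

These results concern policies of the passive angle and momentum, and Theorem 4(c) treats the angle as a real number. We have not treated other unactuated coordinates, several passive joints, or several inputs.
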